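# A short proof of the trial bound for Monte Carlo subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** The SEPC algorithm searches for a subspace cluster by performing a prescribed number of random trials. Olson, Hunn and Lyons proved that, with their choice of sample cardinality and $d>3$ dimensions, this number is at most $1+\frac{10}{\alpha}(d/\ln 4)^{\log\alpha/\log\beta}\ln\frac1\epsilon$, where $\alpha$, $\beta$ and $\epsilon$ are parameters of the algorithm. We give a simpler proof, in which their analytic lemma is replaced by the arithmetic–geometric mean inequality for three halves and $d-3$ ones. The proof lowers the constant from 10 to 8 and also covers $d=3$. Changing the numbers that are averaged gives the best possible constant, about 5.49 for $d>3$. Like the original theorem, these results bound the prescribed number of trials, not the probability of finding a cluster.

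**Keywords** Subspace clustering · Monte Carlo algorithm · Algorithm analysis · Arithmetic–geometric mean inequality

## 1 Introduction

In high-dimensional data, a group of points may be close together in some coordinates and scattered in the others. Subspace clustering is the problem of recovering such a group along with the coordinates in which it is close. The SEPC algorithm of Olson, Hunn and Lyons [4] approaches this problem by sampling. Each trial draws a few points, identifies the dimensions in which they are close, and collects the data points that lie near them in those dimensions.

The cost of the algorithm is governed by the number of trials, which is set by a formula. The main theorem of [4] (Theorem 1 there) bounds the value of this formula for a particular sample cardinality and $d>3$ dimensions. The bound is polynomial in $d$ when the other parameters are fixed. Its proof depends on a lemma that combines a rational lower bound for the logarithm, a monotonicity argument in $d$, and a numerical evaluation at $d=4$.

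We show that these three steps can be replaced by one observation: the $d$ numbers $\frac12,\frac12,\frac12,1,\ldots,1$ have product $\frac18$ and mean $1-\frac{3}{2d}$. The resulting proof needs no lemma. It uses the same formula and sample cardinality as [4], and gives a stronger bound for all $d\ge3$.

Section 2 describes earlier work. The proof and its consequences are given in Sect. 3. We compare it with the original proof in Sect. 4 and conclude in Sect. 5.

## 2 Related work

Procopiuc, Jones, Agarwal and Murali [6] introduced the DOC algorithm, together with the parameters $\alpha$ and $\beta$ and the use of small random samples called discriminating sets. Their analysis takes the sample large enough for a union bound over the dimensions to apply.

Olson and Lyons [5] introduced SEPC and stated its asymptotic complexity. A proof was added in the journal paper of Olson, Hunn and Lyons [4], and it is the only earlier proof of the trial bound that we know. We retain two of its routine steps, namely the use of $\ln(1+x)\le x$ and the loss of one factor of $\alpha$ in rounding the sample cardinality.

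Applying the arithmetic–geometric mean inequality to a list padded with ones is a classical device. It is best known from proofs that $(1+1/n)^n$ increases with $n$; see Mendelsohn [3], and also Yang and Yang [7] and Boskoff and Suceavă [1]. Our contribution is its application to the trial bound and the determination of the best constant.

## 3 A simple analysis of SEPC

### 3.1 Preliminaries

The data set consists of $n$ points in $d\ge2$ dimensions. Throughout, $0<\alpha\le1$ is the minimum cluster density, $0<\beta<1$ sets the trade-off between points and dimensions in the cluster score, and $0<\epsilon<1$ is the target failure probability. The sample cardinality and the number of trials are those of [4, Theorem 1 and Eq. (19)]:

$$
s=\left\lceil\frac{\log(d/\ln4)}{\log(1/\beta)}\right\rceil,\qquad
k_{\text{trials}}=\left\lceil\frac{\ln\epsilon}{\ln(1-p)}\right\rceil,\qquad
\text{where } p=\alpha^s(1-\beta^s)^d. \tag{1}
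$$

Since $d>\ln4$, we have $s\ge1$ and $0<p<1$. We write $\rho=\log\alpha/\log\beta$, so that $\rho\ge0$ and $\beta^\rho=\alpha$.

In [4], the quantity $p$ serves as an estimate of the success probability of one trial, based on an independence assumption and an approximation for large data sets. This interpretation motivates (1), but it plays no part in the proof there or here.

We use two standard inequalities. One is $-\ln(1-p)\ge p$. The other is the arithmetic–geometric mean (AM–GM) inequality [2]: positive numbers $a_1,\ldots,a_d$ satisfy $(a_1+\cdots+a_d)/d\ge(a_1\cdots a_d)^{1/d}$. We also note that $\ln4<3/2$, because $16<e^3$.

### 3.2 Number of trials

**Theorem 1** *With $s$ and $k_{\text{trials}}$ as in (1) and $d\ge3$,*

$$
k_{\text{trials}}\le1+\frac{8}{\alpha}\left(\frac{d}{\ln4}\right)^{\frac{\log\alpha}{\log\beta}}\ln\frac1\epsilon. \tag{2}
$$

*Proof* The definition of $s$ says that $\beta^s\le(\ln4)/d<\beta^{s-1}$. The first of these inequalities and AM–GM give

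$$
1-\beta^s\;\ge\;1-\frac{3}{2d}\;=\;\frac{\frac12+\frac12+\frac12+\overbrace{1+\cdots+1}^{d-3}}{d}\;\ge\;\left(\frac18\right)^{1/d}. \tag{3}
$$

The second, raised to the power $\rho$, gives $\alpha^{s-1}\ge((\ln4)/d)^\rho$. Since $-\ln(1-p)\ge p$, we conclude that

$$
k_{\text{trials}}\;\le\;1+\frac{\ln(1/\epsilon)}{\alpha^s(1-\beta^s)^d}\;\le\;1+\frac8\alpha\left(\frac{d}{\ln4}\right)^{\rho}\ln\frac1\epsilon. \tag{4}
$$

□

The main theorem of [4] is (2) with 10 in place of 8 and with $d>3$, so it is now proved in full. The rest of this section gives further results.

### 3.3 Computational complexity

Suppose that $s\le n$, as is needed to draw a sample. A trial takes $O(sd)$ time to find the range of the sample in each dimension and $O(nd)$ time to test the data points. For $d\ge3$ and $\epsilon\le1/2$, Theorem 1 therefore gives a total running time of $O(\frac1\alpha nd^{1+\rho}\log\frac1\epsilon)$, which is the complexity stated in [4].

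### 3.4 Best constant

The halves in (3) were chosen to make the arithmetic easy. If $\ln4$ is not rounded up to $3/2$, the same argument gives the optimal constant.

**Theorem 2** *Let $r\ge2$ be an integer, and let $s$ and $k_{\text{trials}}$ be as in (1). The smallest constant that can replace 8 in (2), for all $d\ge r$ and all $\alpha,\beta,\epsilon$ in the ranges of Sect. 3.1, is*

$$
c_r=\left(1-\frac{\ln4}{r}\right)^{-r}. \tag{5}
$$

*No smaller constant is valid even for the single dimension $d=r$.*

*Proof* The list consisting of $r$ copies of $1-(\ln4)/r>0$ and $d-r$ ones has product $1/c_r$ and mean $1-(\ln4)/d\le1-\beta^s$. By AM–GM, $(1-\beta^s)^d\ge1/c_r$. Thus (4) holds with $c_r$ in place of 8.

Conversely, suppose that a constant $c$ is valid for $d=r$. Fix $\alpha<1$ and $\epsilon=1/e$, and take $\beta=((\ln4)/r)^{1/N}$ for a positive integer $N$. Then $s=N$, $p=\alpha^N/c_r$ and $(r/\ln4)^\rho=\alpha^{-N}$. Hence

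$$
\frac{p}{-\ln(1-p)}\;\le\;p\,k_{\text{trials}}\;\le\;p+\frac{c}{\alpha c_r}. \tag{6}
$$

As $N\to\infty$, we have $p\to0$ and the left side tends to 1, so $c\ge\alpha c_r$. Letting $\alpha\to1$ gives $c\ge c_r$. □

The first values are $c_2\approx10.62$, $c_3\approx6.43$ and $c_4\approx5.49$. The best constant in the range $d>3$ considered in [4] is therefore $c_4$. Also, the bound with constant 10 fails for some parameters when $d=2$, so Theorem 1 covers every dimension $d\ge2$ in which that bound holds for all parameters.

## 4 Comparison

Both proofs bound $(1-\beta^s)^d$ from below by a constant. This estimate is the substance of the theorem. Indeed, by Theorem 2, a trial bound with constant $c$ in dimension $d$ implies $(1-\beta^s)^d\ge1/c_d\ge1/c$. A union bound of the kind used for DOC does not supply the estimate. It gives only $1-d\beta^s$, which can equal $1-\ln4<0$ for the cardinality in (1).

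Lemma 1 of [4] obtains the estimate by taking logarithms and establishing the chain

$$
d\ln(1-\beta^s)\;\ge\;\frac{-d\beta^s}{1-\beta^s}\;\ge\;\frac{d}{1-d/\ln4}\;\ge\;\frac{4}{1-4/\ln4}\;>\;-\ln10. \tag{7}
$$

Line (3) replaces all of (7). The table summarizes the differences.

| | Proof in [4] | Proof of Theorem 1 |
|---|---|---|
| Tool for bounding $(1-\beta^s)^d$ | $\ln(1+x)\ge x/(1+x)$ | AM–GM for halves and ones |
| Use of $\beta^s\le(\ln4)/d$ | In a rational function | In a linear function |
| Dependence on $d$ | Monotonicity argument reducing to $d=4$ | None, as the product is always $1/8$ |
| Numerical fact needed | $4/(1-4/\ln4)>-\ln10$ | $\ln4<3/2$ |
| Range | $d\ge4$ | $d\ge3$ |
| Constant | 10 | 8 |

No difficulty is concealed in the appeal to AM–GM. The case used in (3) is $1-x\ge4^{-x}$ at $x=3/(2d)\le1/2$. It can also be seen directly, since the convex function $4^{-x}$ agrees with $1-x$ at $x=0$ and $x=1/2$.

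## 5 Conclusion

We have proved the SEPC trial bound for $d\ge3$ with a single application of AM–GM in place of the original lemma. The argument is shorter than the earlier one and improves its constant. With a different list of numbers, it gives the optimal constant.

A separate question, which we have not addressed, is to determine the data sets for which $p$ in (1) is a valid lower bound on the success probability of a trial. For those data sets, the number of trials bounded here achieves failure probability at most $\epsilon$.
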